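\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Xt}{\widetilde X}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\bl}[1]{\|#1\|_{\rm bl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Solving the Constrained Lasso equations:\\ a threshold between contraction and PPAD-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Constrained Lasso (CLasso) of Yang [arXiv:1704.05098] estimates $d$ regression coefficients by coupling a zero-bias equation with a Lasso for $p$ nuisance coefficients. Yang asked whether these equations are the KKT conditions of an optimization problem. We show that in general they are not those of any convex problem, and we determine when they can be solved. Consider $n\le p$ observations from a Gaussian linear model whose design covariance has bounded spectrum, with $s$-sparse nuisance and node-wise regression vectors, and with penalty level a large constant times $\sqrt{n^{-1}\log p}$. If $ds\log p\le cn$, then with high probability the solution is unique and Yang's iteration contracts at rate $O(\sqrt{ds\log p/n})$. If $ds\log p\ge Cn$ and $(d+s)\log p\le cn$, there are such models in which the solution set is disconnected. If $d,s,p$ are powers of $n$ with $d,s\le n^{1-\epsilon}$ and $ds\ge n^{1+\epsilon}$, finding an approximate solution is PPAD-hard under randomized reductions. The hardness holds for random data from suitably chosen models of the class, in which solutions exist and all have error $O(\sqrt{(d+s\log p)/n})$. For arbitrary rational data, an exact solution can be found in polynomial time when $d=1$, and finding one is PPAD-hard when $d=2$.
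\end{abstract}

\section{Introduction}
Most high-dimensional estimators are defined by optimization, and their statistical and computational theories tend to agree. The Lasso is a convex program. For many non-convex penalized problems, the conditions that make all stationary points accurate also make them easy to find \cite{LW}. Inference, however, is naturally based on estimating equations. The de-sparsified Lasso \cite{ZZ,vdG,JM} takes one Newton step on a score equation that is designed to be insensitive to the nuisance parameter. Once a penalty is added to such equations \cite{Fu,JLZ}, there need not be an objective function behind them.

The Constrained Lasso (CLasso) of Yang \cite{Yang} solves the penalized equations in full. It requires the residual to be orthogonal to $d$ node-wise Lasso residuals, and the nuisance estimate to be a Lasso fit given the parameter of interest. Yang proposed an alternating algorithm whose first iterate is asymptotically the de-sparsified Lasso, and reported that further iterations improve coverage substantially. For low-dimensional targets he gave guarantees of uniqueness and convergence when $s^2\log p/n$ is small, where $s$ is the sparsity. He left open whether the equations are the KKT conditions of a convex, or any other, $M$-estimation problem. A positive answer would make the estimator computable well outside the range of his analysis.

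In this paper, we show that the answer is negative, and we locate the point at which the estimator stops being computable. We work with well-conditioned Gaussian designs, $s$-sparse nuisance and node-wise regression vectors, and a penalty level that is a large constant times $\sqrt{n^{-1}\log p}$. The governing quantity is
\[
\rho=\sqrt{ds\log p/n}.
\]
When $\rho$ is below a constant, the solution is globally unique and the algorithm contracts by a factor $O(\rho)$. For one coefficient, this allows $s$ to be of order $n/\log p$. When $\rho$ is large, the equations can simulate a feedback circuit with a number of gates proportional to $\rho$, as long as $n/((d+s)\log p)$ is at least that large. One gate is enough to disconnect the solution set, so the uniqueness threshold is sharp up to a constant. With $n^{\epsilon}$ gates, solving the equations is PPAD-hard: it is at least as hard as computing a Nash equilibrium of a two-player game.

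This hardness does not rely on adversarial observations. The covariance is chosen to encode a circuit, but it has bounded spectrum, and the data are then drawn at random from a correctly specified sparse model. Solutions exist and all of them are accurate. The algorithm may even be told the true parameters. We also treat arbitrary data with fixed $d$, where the problem is tractable for $d=1$ and PPAD-hard for $d=2$.

Overall, accuracy of all solutions does not imply computability for penalized estimating equations. Our lower bounds concern the CLasso equations. They do not say that inference on the coefficients is hard, and they apply to some models in which the one-step estimator is asymptotically normal.

Section~\ref{sec:main} introduces the equations and discusses related work. Section~\ref{sec:theory} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} lists what remains open.

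\section{The Constrained Lasso equations}\label{sec:main}
We first recall the estimator and give a small example. We then describe the model class and the algorithm, and relate the equations to equilibrium problems. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\clip(t)=\max\{-1,\min\{t,1\}\}$ acts coordinatewise.

\subsection{Motivation}\label{sec:mot}
Let $X\in\R^{n\times d}$, $Z\in\R^{n\times p}$, $Y\in\R^n$ and $\lambda>0$. The node-wise regressions are
\[
\alpha_j\in\arg\min_a\Big\{\frac1{2n}\|X_j-Za\|^2+\lambda\|a\|_1\Big\},\qquad j=1,\dots,d.
\]
Put $\alpha=(\alpha_1,\dots,\alpha_d)$ and $\Xt=X-Z\alpha$. Writing $r=Y-X\theta-Z\gamma$, the CLasso equations for $(\theta,\gamma)$ are
\begin{equation}\label{eq:cl}
\frac1n\Xt^Tr=0,\qquad \frac1nZ^Tr=\lambda\kappa\quad\text{for some }\kappa\in\partial\|\gamma\|_1 .
\end{equation}
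We call $(\theta,\gamma)$ an \emph{approximate solution} if both equalities hold up to an error of $1/n$ in each coordinate.

A Lasso residual is the Euclidean projection $\Pi$ of the response onto the polyhedron $\cK=\{r:\|Z^Tr\|_\infty\le n\lambda\}$. Hence $\Xt_j=\Pi(X_j)$, and $\theta$ is part of a solution exactly when
\begin{equation}\label{eq:S}
S(\theta):=\Xt^T\Pi(Y-X\theta)=0 .
\end{equation}

Take $n=p=3$, $d=1$, $n\lambda=1$, and
\[
Z=\begin{pmatrix}1&0&1\\0&1&1\\0&0&1\end{pmatrix},\qquad X=(\tfrac74,\tfrac74,\tfrac12)^T,\qquad Y=(2,-2,0)^T .
\]
Then $\Xt=X-Z_3=(\frac34,\frac34,-\frac12)^T$. At $\theta=0,\frac12,\frac{12}{17}$ the projections in \eqref{eq:S} are $(1,-1,0)$, $(1,-1,-\frac14)$ and $(\frac{13}{17},-1,-\frac6{17})$. The values of $S$ are $0,\frac18,0$. The solution set is therefore not convex, so it is not the set of minimizers of any convex function.

This example leaves two possibilities open. The failure might disappear for data from a regular model. There might also be a different optimization problem, perhaps non-convex or with extra variables, from which one solution can be read off. The results below address both.

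\subsection{Model}
Let $p\ge n\ge3$ and $1\le d,s\le n$. For $L\ge1$, the class $\cM(d,s,L)$ consists of the models
\[
Y=X\theta^*+Z\gamma^*+w,\qquad w\sim\mathcal N(0,I_n),
\]
with the following properties.
\begin{itemize}
\item The rows of $U=(X,Z)$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $w$.
\item The eigenvalues of $\Sigma$ lie in $[1/L,L]$.
\item The vector $\gamma^*$ and each column of $\alpha^*=\Sigma_{ZZ}^{-1}\Sigma_{ZX}$ have at most $s$ nonzero entries.
\end{itemize}
In these models we always take $\lambda=K\sqrt{n^{-1}\log p}$ for a fixed constant $K$. The matrix $V=X-Z\alpha^*$ is independent of $Z$, and its rows have covariance $\Sigma_{X|Z}=\Sigma_{XX}-\Sigma_{XZ}\alpha^*$.

\subsection{Iterative algorithm}
Let $\gamma(\theta)$ be a Lasso fit of $Y-X\theta$ on $Z$. Yang's algorithm, with $\lambda$ held fixed, starts from the Lasso fit $(\theta^0,\gamma^0)$ of $Y$ on $U$ and iterates
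\begin{equation}\label{eq:alg}
\theta^{t+1}=T(\theta^t),\qquad T(\theta)=(\Xt^TX)^{-1}\Xt^T\big(Y-Z\gamma(\theta)\big).
\end{equation}

A heuristic shows why $\rho$ matters. Suppose $\Sigma_{ZZ}=I$ and $\Sigma_{X|Z}=I$. Write $\alpha^*=G+H$, where the node-wise regressions recover $G$ and miss $H$ because its entries are below $\lambda$. Without sampling error, \eqref{eq:cl} becomes, for $h=\theta-\theta^*$,
\[
h=\lambda H^T\clip\big\{(\gamma^*-(G+H)h)/\lambda\big\}.
\]
An $s\times d$ block with entries of order $\lambda$ can have operator norm of order $\rho$. For small $\rho$ the right side is a contraction. For large $\rho$, the matrix $G$ can create strong and asymmetric feedback.

\subsection{Relation with equilibrium problems}\label{sec:rel}
PPAD \cite{Pap} is the complexity class of Brouwer fixed-point problems. Computing a Nash equilibrium of a two-player game is complete for it \cite{CDT}. Finding an approximate KKT point of a smooth function on a polytope, convex or not, is complete for the subclass ${\rm CLS}={\rm PPAD}\cap{\rm PLS}$ \cite{FGHS1}, where PLS is the class of local search problems. It is generally conjectured that PPAD is larger than CLS and has no randomized polynomial-time algorithm.

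That $\ell_1$-penalized fixed-point equations are linear complementarity problems is known from reinforcement learning \cite{KN,JPP}, and PPAD-hardness is familiar for unstructured problems of that kind. The issue here is whether it survives the structure of \eqref{eq:cl}: the matrix $\Xt$ is itself a Lasso residual, the design is well conditioned, and the data are random. The closest precedent for hardness that withstands noise is the smoothed analysis of Nash equilibria in \cite{CDT}. Our result for fixed $d$ parallels the known results for low-rank games \cite{AGMS,Mehta}. Its proof borrows from \cite{Mehta,FGHS2} the idea of evaluating a circuit through geometrically decreasing weights.

Computational lower bounds for statistical tasks are of a different nature. Examples are sparse principal components \cite{BR}, prediction with ill-conditioned designs \cite{ZWJ}, and testing linear functionals \cite{XH}. Those results apply to all efficient procedures for a task, while ours apply to all algorithms for computing one estimator.

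\section{Theory}\label{sec:theory}
Section~\ref{sec:below} treats small $\rho$, Sections~\ref{sec:many} and~\ref{sec:hard} treat large $\rho$, and Section~\ref{sec:fixed} treats arbitrary data. Constants $c,C>0$ may depend on $K$ and $L$, but not on $(n,p,d,s)$.

\subsection{Uniqueness and convergence below the threshold}\label{sec:below}
\begin{theorem}\label{thm:easy}
For each $L$ there is $K_0$ such that the following holds for $K\ge K_0$. If $\rho\le c$, then in every model of $\cM(d,s,L)$, with probability at least $1-C/p$, the equations \eqref{eq:cl} have exactly one solution $(\widehat\theta,\widehat\gamma)$ in $\R^{d+p}$. Moreover $C\rho\le1/2$, and the iterates \eqref{eq:alg} satisfy
\[
\|\theta^t-\widehat\theta\|\le(C\rho)^t\,\|\theta^0-\widehat\theta\|,\qquad t\ge0 .
\]
\end{theorem}
\noindent For fixed $d$, the contraction factor is of order $\sqrt{s\log p/n}$, compared with $\sqrt{s^2\log p/n}$ in \cite{Yang}. The penalty level does not change along the iterations, and no bound on $\|\gamma\|_1$ is imposed. The assumptions are not nested, since \cite{Yang} allows non-Gaussian designs and does not need $\alpha^*$ to be sparse.

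\subsection{Many solutions above the threshold}\label{sec:many}
In this subsection and the next, $L=400$ and $K$ is any constant above an absolute constant. We have not optimized either value. Consider integers $N$ with
\begin{equation}\label{eq:N}
1\le N\le c\,\min\Big\{\rho,\ \frac{n}{(d+s)\log p}\Big\}.
\end{equation}

\begin{theorem}\label{thm:many}
If \eqref{eq:N} holds, there is a model in $\cM(d,s,400)$ in which, with probability at least $1-C/p$, the solution set of \eqref{eq:cl} has at least $2^N$ connected components and every solution satisfies
\begin{equation}\label{eq:rate}
\|\theta-\theta^*\|+\|\gamma-\gamma^*\|\le C\sqrt{(d+s\log p)/n}.
\end{equation}
\end{theorem}
\noindent Taking $N=1$ shows that the condition of Theorem~\ref{thm:easy} is sharp up to a constant whenever $(d+s)\log p\le cn$. This includes the case where $d$ is a fixed, sufficiently large number. Above the threshold, the equations can thus fail with high probability to be the optimality conditions of any convex problem.

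\subsection{Hardness above the threshold}\label{sec:hard}
An algorithm may read the real-valued data to polynomially many bits.

\begin{theorem}\label{thm:hard}
Fix $a_1,a_2\in(0,1)$ with $a_1+a_2>1$, and fix $a_3\ge1$. Let $d=\lfloor n^{a_1}\rfloor$, $s=\lfloor n^{a_2}\rfloor$ and $p=\lceil n^{a_3}\rceil$. Suppose that a randomized polynomial-time algorithm outputs an approximate solution of \eqref{eq:cl} with probability at least $2/3$, for all large $n$ and every model in $\cM(d,s,400)$. Then every problem in PPAD can be solved in randomized polynomial time.

The conclusion holds even if the algorithm is given $(\Sigma,\theta^*,\gamma^*)$, and is only required to succeed in models where, with probability at least $1-C/p$, an exact solution exists and every approximate solution satisfies \eqref{eq:rate}.
\end{theorem}
\noindent For $a_1+a_2<1$, Theorem~\ref{thm:easy} gives a polynomial-time algorithm. The line $a_1+a_2=1$ therefore separates the tractable and the hard exponents.

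The hard region contains points with $a_2<1/2$, such as $d=n^{0.7}$ and $s=n^{0.4}$. The models in our proof have $\theta^*=0$ and at most $d+s$ nonzero entries in each row of $\Sigma^{-1}$. At such points the de-sparsified Lasso is asymptotically normal for each coordinate \cite{vdG}. So one Newton step can suffice for inference while completing the solution is intractable.

We can now address general reformulations. An \emph{optimization form} of the CLasso is a pair of polynomial-time maps. The first turns the data into an optimization problem together with an accuracy. The second turns the data and any KKT point of that accuracy into an approximate solution of \eqref{eq:cl}. We only require this to work with probability $2/3$ in each model.

\begin{corollary}\label{cor:form}
In the setting of Theorem~\ref{thm:hard}, suppose that the CLasso has an optimization form.
\begin{enumerate}
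\item[(a)] If its problems are solvable in polynomial time, as linear and convex quadratic programs are, then PPAD is solvable in randomized polynomial time.
\item[(b)] If its problems are smooth minimization problems on polytopes in the sense of \cite{FGHS1}, convex or not, then PPAD reduces to CLS in randomized polynomial time.
\end{enumerate}
\end{corollary}

\subsection{Arbitrary data with fixed $d$}\label{sec:fixed}
\begin{theorem}\label{thm:fixed}
Let $(X,Z,Y,\lambda)$ be rational, with $\Xt$ given by the node-wise regressions.
\begin{enumerate}
\item[(a)] If $d=1$, then \eqref{eq:cl} always has a solution, and an exact solution can be found in polynomial time.
\item[(b)] If $d=2$, then finding an exact solution is PPAD-hard, even on instances where one exists.
\end{enumerate}
\end{theorem}
\noindent Part (b) uses ill-conditioned designs and exponentially fine precision, unlike Theorem~\ref{thm:hard}.

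\section{Proofs}\label{sec:proofs}
For $a=(a_X,a_Z)\in\R^{d+p}$ and an integer $q\ge1$, put $|a|_q=\|a\|+\|a_Z\|_1/\sqrt q$. Consider the condition
\begin{equation}\label{eq:R}
\big|a^T(U^TU/n-\Sigma)b\big|\le\omega\,|a|_q\,|b|_q\quad\text{for all }a,b,\qquad\text{with }\omega\le\frac1{18L}.
\end{equation}
It implies $|a^TU^TUb|/n\le2L|a|_q|b|_q$. We also use the following fact. If $\kappa\in\partial\|\gamma\|_1$, $\|\gamma^\circ\|_0\le t$ and $\delta=\gamma-\gamma^\circ$, then
\begin{equation}\label{eq:sub}
\langle\kappa,\delta\rangle\ge\|\delta\|_1-2\sqrt t\,\|\delta\| ,
\end{equation}
because $\kappa_i\delta_i=|\delta_i|$ off the support of $\gamma^\circ$. The next two lemmas are variants of standard Lasso arguments \cite{BRT}. They are proved at the end of the section.

\begin{lemma}\label{lem:conc}
There is $C_L$ such that \eqref{eq:R} holds with $\omega=C_L\sqrt{(d+q\log p)/n}$ and probability at least $1-1/p$, provided this number is at most $1/(18L)$.
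\end{lemma}

\begin{lemma}\label{lem:cone}
Assume \eqref{eq:R} and write $\Delta=(h,\delta)$.
\begin{enumerate}
\item[(a)] If $\|U\Delta\|^2/n+\frac\lambda2\|\delta\|_1\le\lambda\sqrt t\,\|\Delta\|$ and $t\le q$, then $\|\Delta\|\le2L\lambda\sqrt t$ and $\|\delta\|_1\le4L\lambda t$.
\item[(b)] Let $\delta=\gamma-\gamma^\circ$, $r=v-Xh-Z\delta$ and $\kappa\in\partial\|\gamma\|_1$. Suppose that $\|\gamma^\circ\|_0\le t$, $\|h\|\le\lambda\sqrt t$, $q\ge64L^2t$, and
\[
\|Z^Tv/n\|_\infty+\|Z^Tr/n-\lambda\kappa\|_\infty\le\lambda/4 .
\]
Then $\|\delta\|\le8L^2\lambda\sqrt t$ and $\|\delta\|_1\le64L^3\lambda t$. In particular, $|\Delta|_q\le17L^2\lambda\sqrt t$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:easy}}
Let $q=C_0ds$, where $C_0$ is a large integer depending only on $L$. The constants $C_1,C_2,C_3$ below depend only on $L$ and are fixed before $C_0$. Take $c$ small enough that $\lambda\sqrt{ds}\le1$. By Lemma~\ref{lem:conc}, Gaussian tail bounds and $\|\Xt_j\|\le\|X_j\|$, with probability at least $1-C/p$ condition \eqref{eq:R} holds with $\omega\le C\rho$, and
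\[
\max\big\{\|U^Tw\|_\infty,\ \|\Xt^Tw\|_\infty,\ \|Z^TV\|_\infty\big\}\le n\lambda/4 .
\]
We work on this event.

\emph{Step 1: the node-wise regressions.} Apply Lemma~\ref{lem:cone}(b) with $h=0$, $v=V_j$ and $t=s$. Since $\|\alpha^*\|\le L^2$, it gives
\[
\|\alpha_j\|_1\le C_1\sqrt s,\qquad \|\Xt_j-V_j\|\le C\lambda\sqrt{ns}.
\]
Hence $\|\Xt-V\|\le C\rho\sqrt n$. For a unit vector $a\in\R^d$ we have $Va=U(a,-\alpha^*a)$, and $|(a,-\alpha^*a)|_q\le C$ because $\alpha^*a$ is $ds$-sparse. Also $\mathbb E[V^TU]/n=(\Sigma_{X|Z},0)$. Therefore
\begin{equation}\label{eq:orth}
\big\|\Xt^TUb/n-\Sigma_{X|Z}b_X\big\|\le C\rho\,|b|_q\qquad\text{for all }b .
\end{equation}
In particular, $\|(\Xt^TX/n)^{-1}\|\le2L$ when $c$ is small.

\emph{Step 2: all solutions lie in a ball.} Let $(\theta,\gamma)$ solve \eqref{eq:cl}, and put $\Delta=(h,\delta)=(\theta-\theta^*,\gamma-\gamma^*)$. Then $r=w-U\Delta$. Since $X=\Xt+Z\alpha$, we have $\langle r,U\Delta\rangle/n=\lambda\langle\kappa,\alpha h+\delta\rangle$. Thus
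\[
\|U\Delta\|^2/n=w^TU\Delta/n-\lambda\langle\kappa,\delta\rangle-\lambda\langle\kappa,\alpha h\rangle .
\]
Using \eqref{eq:sub} and $\|\alpha h\|_1\le C_1\sqrt{ds}\,\|h\|$, we get, for some $C_2\ge1$,
\[
\|U\Delta\|^2/n+\tfrac\lambda2\|\delta\|_1\le C_2\lambda\sqrt{ds}\,\|\Delta\| .
\]
By Lemma~\ref{lem:cone}(a), $\theta$ lies in the ball $\mathcal B$ with center $\theta^*$ and radius $2LC_2\lambda\sqrt{ds}$. The same argument shows $\theta^0\in\mathcal B$. In that case $\langle\kappa,\alpha h\rangle$ is replaced by a term of absolute value at most $\|h\|_1\le\sqrt d\,\|h\|$.

\emph{Step 3: Lasso fits are sparse on the ball.} Let $\theta\in\mathcal B$, let $\gamma$ be any Lasso fit of $Y-X\theta$, and define $\Delta$ as before. Lemma~\ref{lem:cone}(b) gives $|\Delta|_q\le C_3\lambda\sqrt{ds}$. For $i$ in the support of $\gamma$ we have $|Z_i^TU\Delta|/n\ge3\lambda/4$. Let $I$ be a subset of the support with $|I|\le q$. Testing against a unit vector with entries $\pm|I|^{-1/2}$ on $I$ gives
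\[
\tfrac34\lambda\sqrt{|I|}\le4L|\Delta|_q\le4LC_3\lambda\sqrt{ds}.
\]
For large $C_0$ this excludes $|I|=q$. Hence $\|\gamma\|_0<q$.

\emph{Step 4: contraction.} Let $\gamma,\gamma'$ be Lasso fits at $\theta,\theta'\in\mathcal B$, with residuals $r,r'$. Monotonicity of the subdifferential gives $\langle r-r',Z(\gamma-\gamma')\rangle\ge0$, so $\|Z(\gamma-\gamma')\|\le\|X(\theta-\theta')\|$. As $\gamma-\gamma'$ is $2q$-sparse, \eqref{eq:R} yields $\|\gamma-\gamma'\|\le2L\|\theta-\theta'\|$. In particular, $\gamma(\theta)$ is unique on $\mathcal B$. By \eqref{eq:orth},
\[
\|T(\theta)-T(\theta')\|\le C\rho\,\|\theta-\theta'\| .
\]
Moreover, $T(\theta)-\theta^*=(\Xt^TX)^{-1}\Xt^T(w-Z\delta)$ has norm at most $L\lambda\sqrt d/2+C\rho\lambda\sqrt{ds}$. For small $c$, the map $T$ is therefore a contraction of $\mathcal B$ into itself. Its fixed points correspond to the solutions with $\theta\in\mathcal B$, and by Step 2 there are no other solutions. \qed

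\subsection{Proof of Theorem~\ref{thm:many}}
Call $(A,b)\in\R^{N\times N}\times\R^N$ \emph{admissible} if all entries of $A$ and $b$ lie in $[-4,4]$ and every row and column of $A$ has at most four nonzero entries. The following proposition is the main step for Theorems~\ref{thm:many} and~\ref{thm:hard}. It is proved in Section~\ref{sec:embed}.

\begin{proposition}\label{prop:embed}
Assume \eqref{eq:N} and let $(A,b)$ be admissible. One can construct in polynomial time a model in $\cM(d,s,400)$, and from its data an affine map $x=x(\theta,\gamma)\in\R^N$, such that with probability at least $1-C/p$ the following hold.
\begin{enumerate}
\item[(i)] An exact solution exists, and every approximate solution satisfies \eqref{eq:rate}.
\item[(ii)] Every approximate solution satisfies $\|x-\clip(Ax+b)\|_\infty\le1/30$.
\item[(iii)] For each $y\in\{-1,1\}^N$ with $y_u(Ay+b)_u\ge2$ for all $u$, there is an exact solution with $\|x-y\|_\infty\le1/30$.
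\end{enumerate}
\end{proposition}

Take $A=2I$ and $b=0$. By (iii), there is a solution with $x$ near each point of $\{-1,1\}^N$. By (ii), no solution has $x_u=1/2$ for any $u$. Since $x$ is continuous, these $2^N$ solutions lie in different connected components. The bound \eqref{eq:rate} follows from (i). \qed

\subsection{Proof of Theorem~\ref{thm:hard} and Corollary~\ref{cor:form}}
We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite{DFHM}. An instance has $N$ nodes, each of which is the output of exactly one gate. Cycles are allowed. One must assign values in $\{0,1,\bot\}$ to the nodes so that the following rules hold.
\begin{itemize}
\item A NOR gate has inputs $u,v$ and output $z$. If $u=v=0$, then $z=1$. If $u=1$ or $v=1$, then $z=0$.
\item A PURIFY gate has input $u$ and outputs $v,z$. At least one output is in $\{0,1\}$. If $u\in\{0,1\}$, then $v=z=u$.
\end{itemize}
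We may assume that each node is an input of at most two gates. Indeed, repeated uses of a node can be replaced by the leaves of a tree of PURIFY gates. Such a tree copies the values $0$ and $1$ exactly, and no rule is triggered by an input $\bot$.

Define an admissible pair $(A,b)$ by
\[
\text{NOR: }(Ax+b)_z=-2x_u-2x_v-2;\qquad
\text{PURIFY: }(Ax+b)_v=4x_u+2,\quad(Ax+b)_z=4x_u-2 .
\]
Suppose $\|x-\clip(Ax+b)\|_\infty\le1/8$, so that $\|x\|_\infty\le9/8$. Assign $1$ to $u$ if $x_u\ge3/4$, assign $0$ if $x_u\le-3/4$, and assign $\bot$ otherwise. A node whose affine form is at least $1$ then receives $1$, and a node whose form is at most $-1$ receives $0$.

For a NOR gate, two inputs equal to $0$ make the form at least $1$, and an input equal to $1$ makes it at most $-5/4$. For a PURIFY gate, both forms are at least $1$ if $x_u\ge3/4$, and both are at most $-1$ if $x_u\le-3/4$. In every case, the first form is at least $2$ or the second is at most $-2$. The assignment is therefore valid.

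Under the assumptions on $(a_1,a_2,a_3)$, the right side of \eqref{eq:N} grows like a positive power of $n$. Choose $n$ polynomial in $N$ so that \eqref{eq:N} holds. Sample data from the model of Proposition~\ref{prop:embed}, run the algorithm, and compute $x$ from its output. With probability at least $2/3-C/p$, this solves the circuit. Validity can be checked, so repetition makes the failure probability small. The reduction knows the model and can pass its parameters to the algorithm. The Gaussian data can be sampled to polynomially many bits with negligible error in total variation, and the gap between $1/30$ and $1/8$ absorbs the rounding of $x$. Together with Proposition~\ref{prop:embed}(i), this proves Theorem~\ref{thm:hard}.

For Corollary~\ref{cor:form}, compose this reduction with the two maps of the optimization form. In case (b), the intermediate problem belongs to CLS by \cite{FGHS1}. \qed

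\subsection{Proof of Proposition~\ref{prop:embed}}\label{sec:embed}
Set $\epsilon=1/2000$ and $L=400$. The integers $m$ and $C_0$ and the lower bound on $K$ are large absolute constants. The constant $c$ in \eqref{eq:N} is chosen last.

\emph{Step 1: the model.} Put
\[
Q=\Big(\frac8{m\lambda}\Big)^2,\qquad l=\min\Big\{\Big\lfloor\frac d{Nm}\Big\rfloor,\lceil Q\rceil\Big\},\qquad k=\lceil Q/l\rceil,\qquad s_0=Nmk .
\]
Condition \eqref{eq:N} gives $d,s\le n/\log p$, hence $\min\{d,s\}\ge\rho^2\ge N^2/c^2$. For small $c$ we have $Q\ge1$ and $l\ge1$, and so $Q\le kl\le3Q$. Thus
\begin{equation}\label{eq:kl}
\frac1{m\sqrt{kl}}\le\frac\lambda8,\qquad \lambda\sqrt{kl}\le\frac{14}m .
\end{equation}
Also $k\le2+2NmQ/d$, which gives $s_0\le2Nm+128N^2s/(K^2\rho^2)\le s$.

Choose disjoint sets $D_1,\dots,D_N$ of $ml$ columns of $X$, and disjoint sets $B_1,\dots,B_N$ of $mk$ columns of $Z$. Call their unions $D$ and $B$. Let $E=\mathbf 1_k\mathbf 1_l^T/\sqrt{kl}$. Define $p\times d$ matrices that vanish outside $B\times D$ and are given there by
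\[
H=I_N\otimes\frac{\mathbf 1_m\mathbf 1_m^T}m\otimes E,\qquad G=-(I_N+A)\otimes I_m\otimes E .
\]
Let $V$ and $Z$ be independent standard Gaussian matrices, and set
\[
\alpha^*=G+H,\qquad X=V+Z\alpha^*,\qquad \theta^*=0,\qquad \gamma^*=\lambda b_u\text{ on }B_u,\qquad\gamma^*=0\text{ off }B .
\]
Since $\|A\|\le16$, we have $\|G\|\le17$ and $\|\alpha^*\|\le18$. The eigenvalues of $\Sigma$ therefore lie in $[19^{-2},19^2]$. All sparsities are at most $s_0$, so the model belongs to $\cM(d,s,400)$.

Write $\xi=Z^Tr/n$, and define $x_u(\theta,\gamma)$ as the average of $\xi/\lambda$ over $B_u$. Put $\nu=\lambda\sqrt{mk}$, so that $\nu\sqrt N=\lambda\sqrt{s_0}$. For $h\in\R^d$ define the norm
\[
\bl h=\nu^{-1}\max\big\{\|h_{D_1}\|,\dots,\|h_{D_N}\|,\|h_{D^c}\|\big\}.
\]
For $y\in\R^N$, let $Py\in\R^d$ equal $\lambda\sqrt{k/l}\,y_u$ on $D_u$ and $0$ off $D$. Direct multiplication gives
\begin{equation}\label{eq:alg2}
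\bl{Py}=\|y\|_\infty,\quad H^T\xi=Px,\quad \alpha^*Py=-\lambda(Ay)_u\text{ on }B_u,\quad \|(\alpha^*h)_{B_u}\|\le18\nu\bl h .
\end{equation}

\emph{Step 2: a good event.} We first remove the component of the noise in the span of $V$. Put
\[
h_0=(V^TV)^{-1}V^Tw,\qquad w'=w-Vh_0,\qquad \gamma'=\gamma^*-\alpha^*h_0 .
\]
Then $Y=Xh_0+Z\gamma'+w'$, $V^Tw'=0$, and $\gamma'$ is supported on $B$. Let $q=C_0s_0$. With probability at least $1-C/p$, the following hold.
\begin{enumerate}
\item[(E1)] Condition \eqref{eq:R} holds, and $\omega\sqrt N$ is below any prescribed absolute constant if $c$ is small.
\item[(E2)] $\|Z^T(V+ZH)\|_\infty/n\le\lambda/4$.
\item[(E3)] $\|Z^Tw'\|_\infty/n\le\epsilon\lambda$, $\ \|\alpha^*h_0\|_\infty\le\epsilon\lambda$, and $\|h_0\|\le C\sqrt{(d+\log p)/n}$.
\end{enumerate}
Here (E1) follows from Lemma~\ref{lem:conc} and \eqref{eq:N}. For (E2), the matrix $Z^T(V+ZH)/n$ has mean $H$, whose entries are at most $\lambda/8$ by \eqref{eq:kl}. Its entries are averages of products of Gaussian variables with variance at most $2$, so Bernstein's inequality applies. For (E3), note that $Z$ is independent of $w'$ and that $\|w'\|\le\|w\|$. Given $V$, the vector $h_0$ is $\mathcal N(0,(V^TV)^{-1})$, and $V^TV\succeq nI/2$ with the required probability. Gaussian tail bounds then give (E3). The rest of the proof is deterministic.

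For $j\in D$, the column $G_j$ has at most $5k$ nonzero entries, and $G_j=0$ otherwise. Apply Lemma~\ref{lem:cone}(b) with $h=0$, $v=V_j+ZH_j$ and $\gamma^\circ=G_j$. It gives $\|\alpha_j-G_j\|_1\le320L^3k\lambda$ for $j\in D$, and $\alpha_j=0$ for $j\notin D$. Whenever $\|\xi\|_\infty\le2\lambda$, it follows from \eqref{eq:kl} that
\begin{equation}\label{eq:node}
\bl{(\alpha-G)^T\xi}\le\nu^{-1}\sqrt{ml}\cdot640L^3k\lambda^2=640L^3\lambda\sqrt{kl}\le\epsilon ,
\end{equation}
provided $m$ is large. This vector vanishes off $D$.

\emph{Step 3: all approximate solutions are close to the truth.} From now on put $\Delta=(h,\delta)=(\theta-h_0,\gamma-\gamma')$ and $F=\Xt^Tr/n$, so that $r=w'-U\Delta$. For an approximate solution,
\begin{equation}\label{eq:tol}
\|\xi-\lambda\kappa\|_\infty\le\epsilon\lambda\quad\text{for some }\kappa\in\partial\|\gamma\|_1,
\end{equation}
and $\|F\|\le\sqrt d/n\le\epsilon\nu$. Expanding $\langle r,U\Delta\rangle$ with $X=\Xt+Z\alpha$, and using $V^Tw'=0$, we obtain
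\[
\|U\Delta\|^2/n=\langle Z^Tw'/n,\ \alpha^*h+\delta\rangle-\langle F,h\rangle-\langle\alpha^T\xi,h\rangle-\langle\xi,\delta\rangle .
\]
The first term is at most $\epsilon\lambda(18\sqrt{s_0}\|h\|+\|\delta\|_1)$. By \eqref{eq:node}, $\|\alpha^T\xi\|\le35\lambda\sqrt{s_0}$. By \eqref{eq:sub} and \eqref{eq:tol}, $\langle\xi,\delta\rangle\ge(1-\epsilon)\lambda\|\delta\|_1-2\lambda\sqrt{s_0}\|\delta\|$. Hence
\[
\|U\Delta\|^2/n+\tfrac\lambda2\|\delta\|_1\le40\lambda\sqrt{s_0}\,\|\Delta\| .
\]
Lemma~\ref{lem:cone}(a) gives $\|\Delta\|\le80L\lambda\sqrt{s_0}$. With (E3), this proves \eqref{eq:rate}.

\emph{Step 4: the equations at the level of blocks.} Consider any $(\theta,\gamma)$ that satisfies \eqref{eq:tol} and $\|h\|\le80L\lambda\sqrt{s_0}$. We do not assume that $F$ is small. For large $C_0$, Lemma~\ref{lem:cone}(b) with $v=w'$ and $\gamma^\circ=\gamma'$ bounds $|\Delta|_q$ by an absolute constant times $\nu\sqrt N$. We have $\mathbb E[V^TU]/n=(I,0)$ and $\mathbb E[Z^TU]/n=(\alpha^*,I)$. Apply \eqref{eq:R} with test vectors $(a,-\alpha^*a)$ and $(0,a')$, where $a,a'$ are unit vectors and $a'$ is supported on $B$. Both have $|\cdot|_q\le37$. By (E1),
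\begin{equation}\label{eq:err}
V^Tr/n=-h+e_X,\qquad \xi=Z^Tw'/n-\alpha^*h-\delta+e_Z,\qquad \|e_X\|,\ \|(e_Z)_B\|\le\epsilon\nu .
\end{equation}
Since $\Xt=V+ZH-Z(\alpha-G)$, the first identity, \eqref{eq:alg2} and \eqref{eq:node} give
\begin{equation}\label{eq:I}
\bl{h+F-Px}\le2\epsilon .
\end{equation}
The second identity gives
\[
\gamma+\lambda\kappa=\gamma^*-\alpha^*h+\big\{-\alpha^*h_0+Z^Tw'/n+e_Z+(\lambda\kappa-\xi)\big\}.
\]
Each of the four terms in braces has norm at most $\epsilon\nu$ on each $B_u$. Moreover, $\kappa\in\partial\|\gamma\|_1$ implies $\kappa=\clip(\gamma/\lambda+\kappa)$. By \eqref{eq:alg2}, for every $y\in\R^N$ we can therefore write
\begin{equation}\label{eq:II}
\kappa_i=\clip\big((Ay+b)_u+e_i\big)\quad(i\in B_u),\qquad
\Big(\frac1{mk}\sum_{i\in B_u}e_i^2\Big)^{1/2}\le4\epsilon+18\bl{h-Py}.
\end{equation}

\emph{Step 5: conclusion.} For an approximate solution, Step 3 shows that Step 4 applies, and \eqref{eq:I} gives $\bl{h-Px}\le3\epsilon$. Take $y=x$ in \eqref{eq:II} and average over $B_u$. Using \eqref{eq:tol},
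\[
|x_u-\clip((Ax+b)_u)|\le\epsilon+4\epsilon+54\epsilon\le1/30 .
\]
This proves (ii).

For existence, let $\gamma$ be an exact Lasso fit at $\theta=h_0+h$, and put $\Psi(h)=h+F$. This map is continuous because $r=\Pi(Y-X\theta)$, and its fixed points give exact solutions. On the ball $\{\bl h\le2\}$ we have $\|h\|\le3\lambda\sqrt{s_0}$, so Step 4 applies. Since $\|x\|_\infty\le1$, \eqref{eq:I} shows that $\Psi$ maps this ball into itself. Brouwer's theorem completes (i).

Finally, let $y$ be as in (iii), and suppose $\bl{h-Py}\le4\epsilon$. For $|a|\ge2$ we have $|\clip(a+e)-\clip(a)|\le(|e|-1)_+\le e^2/4$. So \eqref{eq:II} gives $\|x-y\|_\infty\le(76\epsilon)^2/4\le\epsilon$. By \eqref{eq:I}, $\bl{\Psi(h)-Py}\le3\epsilon$. Brouwer's theorem on this smaller ball proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}
\emph{Part (a).} The case $X=0$ is trivial. Otherwise $\Xt\ne0$, since $0$ is interior to $\cK$. Let $t>0$ and $r=\Pi(Y+tX)$. The variational inequalities for the two projections are
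\[
\langle X-\Xt,r-\Xt\rangle\le0,\qquad\langle Y+tX-r,\Xt-r\rangle\le0 .
\]
Together they give
\[
\langle\Xt,r-\Xt\rangle\ge\langle X,r-\Xt\rangle\ge\frac{\langle r-Y,r-\Xt\rangle}t\ge-\frac{\|Y-\Xt\|^2}{4t}.
\]
Thus $S(-t)\ge\|\Xt\|^2-\|Y-\Xt\|^2/(4t)$. By symmetry, $S(t)\le-\|\Xt\|^2+\|Y+\Xt\|^2/(4t)$. Hence $S$ changes sign on an explicit interval, and a solution exists.

Evaluating $S$ is a convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}. Each linearly independent signed set of active constraints determines an interval of $\theta$ on which $S$ is affine, and the endpoints and coefficients have polynomial bit length. Every boundary point of the zero set of $S$ is therefore rational with denominator at most $2^J$, for some $J$ polynomial in the input size. Bisect until a zero is hit or the interval is shorter than $2^{-2J}$. In the second case, the interval contains such a boundary point and no other rational with denominator at most $2^J$. Continued fractions recover it. A linear program then gives $\gamma$.

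\emph{Part (b).} Let $f:[-1,1]^2\to[-1,1]^2$ be given by a circuit that uses rational constants, addition, multiplication by rational constants, and maxima. Finding a fixed point of $f$ is PPAD-hard \cite{Mehta}. As in \cite{EY}, it suffices to find a rational $x$ with $\|x-f(x)\|_\infty\le2\epsilon$, for a suitable $\epsilon=2^{-\rm poly}$. Indeed, minimizing $\|x-f(x)\|_\infty$ over the linear cell containing $x$ is a linear program whose value is either $0$ or at least $2^{-\rm poly}$.

All intermediate values of the circuit are bounded by some $R=2^{\rm poly}$, and $\max\{0,a\}=R(1+\clip(a/R-1))$ for $|a|\le R$. We may therefore assume that the circuit has inputs $\kappa_1,\kappa_2$, gates
\[
\kappa_i=\clip\Big(\sum_{j<i}a_{ij}\kappa_j+c_i\Big),\qquad 3\le i\le M,
\]
and outputs $\kappa_{M-2+j}=f_j(\kappa_1,\kappa_2)$ for $j=1,2$. Set all other $a_{ij}$ to zero, and set $c_1=c_2=0$.

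We first make a projection evaluate the circuit. Let $\Lambda=I-(a_{ij})$ and $W={\rm diag}(\tau,\tau^2,\dots,\tau^M)$. With $e_j$ the coordinate vectors, put
\[
Z^0=(W\Lambda)^{-T},\qquad Y^0=Wc,\qquad X^0_j=We_j,\qquad \Xt^0_j=Z^0(e_j-e_{M-2+j}).
\]
The projection of $Y^0-X^0\vartheta$ onto $\cK^0=\{r:\|(Z^0)^Tr\|_\infty\le1\}$ is $r^0=W\Lambda\kappa$, where $\kappa$ minimizes $\sum_i\tau^{2i}(\kappa_i-\ell_i)^2$ over $[-1,1]^M$. Here $\ell_i=-\vartheta_i$ for $i\le2$, and $\ell_i=\sum_ja_{ij}\kappa_j+c_i$ for $i\ge3$. The optimality conditions read
\[
\kappa_i=\clip\Big(\ell_i+\sum_{i'>i}\tau^{2(i'-i)}a_{i'i}(\kappa_{i'}-\ell_{i'})\Big).
\]
Only indices $i'\ge3$ contribute to the sum, so it is at most $\tau^22^{\rm poly}$ in absolute value, uniformly in $\vartheta$. For a suitable $\tau=2^{-\rm poly}$, we get for all $\vartheta\in\R^2$ and $j=1,2$,
\begin{equation}\label{eq:circ}
|\kappa_j-\clip(-\vartheta_j)|\le\epsilon,\qquad|\kappa_{M-2+j}-f_j(\kappa_1,\kappa_2)|\le\epsilon .
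\end{equation}
Put $S^0_j(\vartheta)=\langle\Xt^0_j,r^0\rangle=\kappa_j-\kappa_{M-2+j}$.

We now enlarge the instance so that $\Xt$ arises from node-wise regression. Add four coordinates with unit vectors $e_j^+,e_j^-$, $j=1,2$, and let $u_j=e_j^++e_j^-$. For a small rational $\zeta>0$, put
\[
\Xt_j=\zeta\Xt_j^0+\tfrac34u_j,\qquad g_j=\zeta(X^0_j-\Xt^0_j)+\mu_ju_j,\qquad X_j=\Xt_j+g_j=\zeta X^0_j+\beta_ju_j .
\]
Here $\mu_j$ is determined by $\langle g_j,\Xt_j\rangle=1$, and $\beta_j=\mu_j+3/4$. Let $Z$ consist of the columns of $Z^0$, the four new unit vectors, and $g_1,g_2$. Take $n\lambda=1$. For a suitable $\zeta=2^{-\rm poly}$ we have $\mu_j\in[1/2,1]$ and $\Xt_j\in\cK$. Since $g_j$ is an outer normal of $\cK$ at $\Xt_j$, it follows that $\Xt_j=\Pi(X_j)$, as required. Finally, set
\[
Y=Y^0+\sum_jy_j(e_j^+-e_j^-),\qquad y_j=1+2\beta_j/\zeta,\qquad\vartheta=\zeta\theta .
\]

Every $r\in\cK^0\times[-1,1]^4$ with $\Xt^Tr=0$ satisfies $|u_j^Tr|\le8\zeta/3$, and hence $|g_j^Tr|\le\zeta2^{\rm poly}<1$. So the constraints from $g_1,g_2$ are inactive at all such points, and deleting them does not change the solutions of \eqref{eq:S}. After deleting them, the projection splits over the product, and \eqref{eq:S} becomes
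\[
\zeta S_j^0(\vartheta)+\tfrac34\phi_j=0,\qquad\phi_j=\clip(y_j-\beta_j\theta_j)+\clip(-y_j-\beta_j\theta_j),\qquad j=1,2 .
\]
The term $\phi_j$ vanishes for $|\vartheta_j|\le2$, has the sign of $-\vartheta_j$ otherwise, and tends to $\mp2$ as $\vartheta_j\to\pm\infty$. Since $|S^0_j|\le2$, a solution exists by the Poincar\'e--Miranda theorem. The solution set is a finite union of rational polyhedra, so there is also a solution of polynomial bit length.

Consider any solution. If $|\vartheta_j|\le2$, then $S_j^0=0$. If $\vartheta_j>2$, then $S^0_j>0$, while \eqref{eq:circ} gives $S_j^0\le\kappa_j+1\le\epsilon$. The case $\vartheta_j<-2$ is symmetric. Thus $|S_j^0|\le\epsilon$ in all cases, and $(\kappa_1,\kappa_2)$ is a $2\epsilon$-approximate fixed point of $f$. \qed

\subsection{Proof of Lemmas~\ref{lem:conc} and~\ref{lem:cone}}
For Lemma~\ref{lem:conc}, consider the principal submatrices of $U^TU/n-\Sigma$ indexed by all columns of $X$ and $\min\{2q,p\}$ columns of $Z$. There are at most $p^{2q}$ of them. The standard bound for Gaussian sample covariance matrices \cite[Section~4.7]{Ver} and a union bound show that all have norm at most $\omega$ with probability at least $1-1/p$. Now sort the entries of $a_Z$ by decreasing absolute value, split them into groups of size $q$, and attach $a_X$ to the first group. The Euclidean norms of the resulting pieces sum to at most $|a|_q$. Splitting $b$ in the same way and summing over pairs of pieces gives \eqref{eq:R}.

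For Lemma~\ref{lem:cone}(a), the hypothesis gives $\|\delta\|_1\le2\sqrt t\,\|\Delta\|$, so $|\Delta|_q\le3\|\Delta\|$. By \eqref{eq:R},
\[
\|U\Delta\|^2/n\ge(1/L-9\omega)\|\Delta\|^2\ge\|\Delta\|^2/(2L),
\]
and both bounds follow.

For part (b), take the inner product of $Z^Tr/n$ with $\delta$ and use \eqref{eq:sub}. This gives
\[
\|Z\delta\|^2/n+\tfrac34\lambda\|\delta\|_1\le2\lambda\sqrt t\,\|\delta\|+|\delta^TZ^TXh|/n .
\]
The last term is at most $2L\lambda\sqrt t\,(\|\delta\|+\|\delta\|_1/\sqrt q)\le2L\lambda\sqrt t\,\|\delta\|+\frac\lambda4\|\delta\|_1$. Part (a) now applies to $(0,\delta)$ with $16L^2t$ in place of $t$. \qed

\section{Discussion}\label{sec:disc}
In the Gaussian models considered here, the quantity $ds\log p/n$ decides whether the CLasso equations are uniformly well posed. Below the threshold, iterating the de-biasing step converges quickly. Polynomially above it, no efficient algorithm or optimization form works for all models unless standard complexity conjectures fail. The difficulty comes from the condition that ties the signs of $\gamma$ to $Z^Tr$. Keeping only $\Xt^Tr=0$ and $\|Z^Tr\|_\infty\le n\lambda$, and minimizing $\|\gamma\|_1$, gives a linear program. In practice, Theorem~\ref{thm:easy} supports applying the CLasso to one coefficient or a small block at a time.

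Several questions remain. Our hard covariances are constructed to encode circuits, and we do not know how the equations behave above the threshold for familiar ones such as Toeplitz matrices. The hardness result needs $\rho$ to grow polynomially, so the complexity for slowly growing $\rho$ is open. We also assume a large constant in the penalty level. Finally, the construction exploits the fact that the columns of $\alpha$ are estimated separately. It would be useful to know how far a joint choice of $\alpha$ can move the threshold while remaining efficiently computable.

\end{document}
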